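\documentclass[11pt]{article}

\usepackage{enumerate}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
  \newtheorem{THM}{Theorem}[section]
  \newtheorem{LEM}[THM]{Lemma}
  \newtheorem{PROP}[THM]{Proposition}
\theoremstyle{definition}
  \newtheorem{DEF}[THM]{Definition}
  \newtheorem{EX}[THM]{Example}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\dfc}{\mathrm{def}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\FdnVect}{\mathbf{FdnVect}}

\title{Universal approximation without left inverses:\\Gluing and a dichotomy for coalgebraic symmetry}
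\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The universal approximation theorems of categorical deep learning reach beyond group actions by assuming
  that the output space carries a linear averaging operator. For non-invertible symmetries such an operator
  need not exist. In this paper we determine exactly which outputs admit equivariant universal approximation
  on all compact input spaces. We do this for every finite monoid of symmetries, which we show to be the full scope
  of Ma\v sulovi\'c's coalgebraic approximation theorem. The answer is a dichotomy, decided by finitely many rank computations.
  If equivariant labelings of finite sample spaces can be \emph{glued}, then exactly equivariant ReLU networks are universal,
  and every approximately equivariant map is uniformly close to an equivariant one. Otherwise no architecture is universal,
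  whatever its depth and its continuous activation functions. As an application, universal approximation holds for all
  representations of the monoid that copies, erases and permutes coordinates, although smooth networks and networks with
  one hidden layer fail there. For the monoid that merges coordinates, it fails already for the standard output.

  \medskip

  \noindent
  \textbf{Key Words and Phrases:} categorical deep learning, coalgebras, finite monoids, symmetrization, universal approximation
\end{abstract}

\section{Introduction}

One aim of categorical deep learning is to carry the theory of equivariant networks from groups over to symmetries that
cannot be undone, such as erasing, copying or merging parts of the input~\cite{CDL}. The first thing to ask of such a theory
is whether exact equivariance can be imposed without losing the universal approximation theorem (UAT).
For a finite group it always can: one approximates by an unconstrained network and averages over the group~\cite{Ravanbakhsh,Yarotsky}.

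Two recent theorems take this argument beyond groups. Ma\v sulovi\'c~\cite{Masulovic} models symmetry by coalgebras for a functor $E$,
and proves a UAT on compact subcoalgebras under the hypothesis that the structure map $W \to E(W)$ of the output has a
linear equivariant left inverse. Maruyama~\cite{Maruyama} models symmetry by functors on a topological category, and proves a UAT under the
analogous ``equivariant compilation'' hypothesis. In both cases the hypothesis supplies the missing average.
Neither theorem says what happens when there is no average. Failures of universality are known for particular
architectures and noncompact groups~\cite{LawrenceHarris}, but they do not locate the boundary either.

In this paper we find the boundary for the coalgebraic model. Say that an output $W$ has the \emph{gluing property}
if the following holds on every finite sample space: whenever two equivariant labelings agree on the intersection of two invariant subsets,
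some equivariant labeling follows the first on one subset and the second on the other. Our main result, Theorem~\ref{thm.main}, reads:
\begin{quote}
  \it If $W$ has the gluing property, then on every compact subcoalgebra of every input space the equivariant ReLU networks
  are dense in the continuous equivariant maps into $W$. If it does not, then there is an input space for which no architecture has this
  density property. Which case occurs is decidable.
\end{quote}
The same property decides whether penalizing violations of equivariance is a sound substitute for enforcing it, that is,
whether a small violation forces a map to be near an equivariant one, independently of the size of the sample space.

In Section~\ref{sec.coalg} we fix the terminology and show that the symmetries admitted by the UAT of~\cite{Masulovic}
are precisely the actions of finite monoids.

In Section~\ref{sec.gluing} we introduce gluing and prove that it makes all constraints local: whatever equivariance forces at a point is
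already forced by a bounded number of other points. The proof adapts the method of directional consistency from constraint
satisfaction~\cite{DechterPearl}. The conclusion is a linear analogue of finite duality for finite relational
structures~\cite{LLT}, which is related to mixing properties in~\cite{BBDL}.

In Section~\ref{sec.sym} we construct the replacement for averaging. It corrects a map by least squares, one type of point at a time.
Induction over orbit types is classical for compact groups~\cite{Palais}, and orbits play a similar role for diagrams of spaces~\cite{DZ}.
Here the type of a point also has to record the constraints that it inherits from outside its orbit.

Finally, in Section~\ref{sec.UAT} we prove the dichotomy. In the gluing case we then identify the limits of networks that are equivariant
on the entire input space. This gives the UAT of~\cite{Masulovic}, with deep ReLU networks, for outputs that have no left inverse at all.
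We also show that a left inverse, if one exists as a map of sets, can be chosen piecewise linear, and that the passage
to deep nonsmooth networks cannot be avoided.

\section{Coalgebras}
\label{sec.coalg}

Throughout the paper $M$ is a finite monoid. Let $E$ be the comonad given by
$$
  E(Y) = Y^M, \qquad E(f)(u) = f \circ u, \qquad \delta(u)(m)(n) = u(nm),
$$
with the counit $u \mapsto u(1)$. A \emph{comodule} $\alpha : X \to E(X)$ in $\Set$ is the same thing as a left action of $M$ on $X$, and we write
$mx$ for $\alpha(x)(m)$. Coalgebra homomorphisms are the \emph{equivariant} maps, $f(mx) = m f(x)$, and \emph{subcoalgebras} are
the invariant subsets, the empty set included. By $\Hom(X, Y)$ we denote the set of \emph{all} equivariant maps, continuous or not.
Finite comodules play the role of sample spaces.

An \emph{orbit} is a comodule of the form $O = Mx$, and every such $x$ is a \emph{generator} of $O$. The elements of $O$
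that are not generators form a subcoalgebra $\partial O$. If $M$ is a group then $\partial O$ is always empty.

A \emph{linear comodule} is a finite-dimensional real vector space on which $M$ acts by linear maps. A finite comodule $X$
is a subcoalgebra of the linear comodule $\RR[X]$ with basis~$X$. For every set $Y$, the set $E(Y)$ is a comodule under $(mu)(n) = u(nm)$, and
$E(f) \circ \alpha : X \to E(Y)$ is equivariant for every function $f : X \to Y$. In particular, a compact subset of $\RR^n$ with an arbitrary
continuous action of $M$ is isomorphic to a compact subcoalgebra of the linear comodule $E(\RR^n)$. So nonlinear actions on the input are
covered by what follows, with the network reading $\alpha(x)$.

\begin{DEF} \cite{Masulovic}
  A \emph{left inverse} of a comodule $\beta : W \to E(W)$ is an equivariant map $\gamma : E(W) \to W$ such that $\gamma \circ \beta = \id_W$.
\end{DEF}

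The UAT of~\cite{Masulovic} is stated for an abstract endofunctor of the category $\FdnVect$ of finite-dimensional normed spaces
and \emph{continuous} maps, with the properties listed in the next proposition. The proof is modeled on the description of
product-preserving functors on manifolds in~\cite{KainzMichor}.

\begin{PROP}\label{prop.scope}
  Let $F : \FdnVect \to \FdnVect$ be a functor that is linear on hom-sets and takes linear maps to linear maps, and let $\delta : F \Rightarrow FF$
  be natural. Then there is a finite set $I$ with a binary operation $*$ such that, up to a natural linear isomorphism,
  $F(V) = V^I$ and $\delta(u)(i)(j) = u(j * i)$.
\end{PROP}
\begin{proof}
  On linear maps $F$ is additive, so the maps $F(\pi_1), \ldots, F(\pi_k)$ identify $F(\RR^k)$ with $R^k$, where $R = F(\RR)$.
  Every continuous $f : \RR^k \to \RR$ thus yields an operation $F(f) : R^k \to R$, and identities between continuous functions carry over to these operations.
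  Hence $R$ is a finite-dimensional commutative real algebra, and $f \mapsto F(f)(a)$ is a unital homomorphism $C(\RR^k, \RR) \to R$ for each $a \in R^k$.
  Moreover, every element of $R$ is a cube, so $R$ has no nonzero nilpotents, and every $1 + a^2$ is invertible, so $R$ has no factor $\mathbb{C}$.
  Therefore $R = \RR^I$ for a finite set~$I$.

  A unital homomorphism $\chi : C(\RR^k, \RR) \to \RR$ is the evaluation at $p = (\chi(\pi_j))_j$, because
  $(f - \chi(f))^2 + \sum_j (\pi_j - p_j)^2$ lies in $\ker \chi$ and so must vanish somewhere.
  It follows that $F(f)$ acts coordinatewise, that is, $F(V) = V^I$.
  By naturality, $u \mapsto \delta_\RR(u)(i)(j)$ is a unital algebra homomorphism $\RR^I \to \RR$. So it is the projection onto some coordinate $j * i$.
  Naturality with respect to $\pi_1, \ldots, \pi_k$ gives the same formula on~$\RR^k$.
\end{proof}

An $(F, \delta)$-comodule in the sense of~\cite{Masulovic} is therefore a family of maps with $\alpha_j \circ \alpha_i = \alpha_{j * i}$.
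This is an action of the monoid $M = \langle I \mid ji = j * i \rangle$, which has at most $|I| + 1$ elements.
A left inverse for $F$, composed with the natural map $W^M \to W^I$, is a left inverse for~$E$.
(The output in~\cite{Masulovic} is not required to be a comodule. But homomorphic images of comodules are comodules, so
it can be replaced by its largest subcoalgebra that is one.) Thus nothing is lost by working with finite monoids.

\section{Gluing}
\label{sec.gluing}

Fix a linear comodule $(W, \beta)$, the \emph{output}, and a Euclidean norm on it. Put
$$
  d = \dim W, \qquad N = |M|^2 (d+1)^{|M|}.
$$
For a point $x$ of a comodule $X$, the labels that are possible at $x$ form the linear subspace
$$
  W(X, x) = \{h(x) : h \in \Hom(X, W)\}.
$$
For $m \in M$ and an equivariant $j : S \to X$ we clearly have
\begin{equation}\label{eq.basic}
  W(X, mx) = m W(X, x), \qquad W(X, j(s)) \subseteq W(S, s).
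\end{equation}

\begin{DEF}
  We say that $W$ \emph{glues over} a comodule $X$ if for all subcoalgebras $A, B \subseteq X$ and all $f, g \in \Hom(X, W)$ that agree on $A \cap B$
  there is an $h \in \Hom(X, W)$ with $h|_A = f|_A$ and $h|_B = g|_B$.
  We say that $W$ has the \emph{gluing property} if it glues over every finite comodule.
\end{DEF}

The point of the definition is that $h$ has to be defined on all of $X$. If $H_A$ denotes the space of those $h \in \Hom(X, W)$ that vanish on $A$, then the condition reads
\begin{equation}\label{eq.rank}
  H_{A \cap B} = H_A + H_B .
\end{equation}

\begin{LEM}\label{lem.local}
  Assume that $W$ glues over every comodule with at most $N$ elements, and let $X$ be any comodule, finite or not.
  \begin{enumerate}[(a)]
    \item Every $x \in X$ lies in a subcoalgebra $S \subseteq X$ such that $|S| \le N$ and $W(S, x) = W(X, x)$.
    \item An equivariant map $\phi : A \to W$ on a subcoalgebra $A \subseteq X$ extends to an element of $\Hom(X, W)$ if and only if
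      $\phi(a) \in W(X, a)$ for all $a \in A$.
    \item $W$ glues over $X$.
  \end{enumerate}
\end{LEM}
\begin{proof}
  Note first that (b) holds when $|X| \le N$. Indeed, $\phi(a) \in W(X, a)$ says that $\phi|_{Ma}$ extends to $X$, and these finitely many
  extensions can be glued one after another.

  Now let $X$ be arbitrary. For an orbit $O$ contained in a subcoalgebra $S$, let $R(S, O)$ be the image of the restriction map
  $\Hom(S, W) \to \Hom(O, W)$. To each orbit $O \subseteq X$ we assign a subcoalgebra $S_O \supseteq O$, by downward induction on $|O| \le |M|$.
  Consider the subspaces $R(S_P, O)$ of $\Hom(O, W)$, where $P$ ranges over the orbits in $X$ that properly contain $O$.
  Since $\dim \Hom(O, W) \le d$, their intersection is already the intersection over some $P_1, \ldots, P_r$ with $0 \le r \le d$. Put
  $$
    S_O = O \cup S_{P_1} \cup \ldots \cup S_{P_r}.
  $$
  By induction $|S_O| \le |M| (d+1)^{|M| - |O|}$, and by construction
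  \begin{equation}\label{eq.down}
    R(S_O, O) \subseteq R(S_P, O) \quad \text{for all orbits } P \supsetneq O.
  \end{equation}
  Call an equivariant $\phi : A \to W$ \emph{safe} if $\phi|_O \in R(S_O, O)$ for every orbit $O \subseteq A$.

  \bigskip

  Claim. Every safe map extends to an element of $\Hom(X, W)$.

  Proof. By Zorn's lemma it suffices to find a proper safe extension when $A \ne X$. Let $P$ be an orbit of least size that is not contained in $A$.
  Every orbit $O \subseteq A \cap P$ is a proper subset of $P$, so $\phi|_O$ extends to $S_P$ by~\eqref{eq.down}.
  Since $|S_P| \le N$, the first paragraph shows that $\phi|_{A \cap P}$ extends to some $h \in \Hom(S_P, W)$.
  Then $\phi \cup h|_P$ is equivariant on $A \cup P$. It is safe because, by minimality, $P$ is the only orbit in $A \cup P$ that is not contained in~$A$.~$\dashv$

  \bigskip

  If $\phi(a) \in W(X, a)$ for all $a$ then $\phi$ is safe. This proves (b), the converse being trivial, and (c) follows by applying (b) to $A \cup B$.
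  For (a), let $S$ be the union of the sets $S_O$ over the at most $|M|$ orbits $O \subseteq Mx$. Then $|S| \le N$.
  For every $h \in \Hom(S, W)$ the map $h|_{Mx}$ is safe, so $W(S, x) \subseteq W(X, x)$. The other inclusion is~\eqref{eq.basic}.
\end{proof}

In particular, the gluing property is decidable when $M$ acts on $W$ by rational matrices: one checks \eqref{eq.rank} on the finitely many
comodules with at most $N$ elements.

Call $W$ \emph{injective} if every equivariant map into $W$ from a subcoalgebra of a comodule extends equivariantly to that comodule.
This is injectivity among $M$-sets, which is weaker than injectivity among modules over the monoid algebra (see Example~\ref{ex.median}). An injective $W$ obviously has the gluing property.
The following facts are standard in the theory of monoid actions~\cite{KKM}.

\begin{LEM}\label{lem.inj}
  $W$ is injective if and only if, for every orbit $O$, every equivariant map $\partial O \to W$ extends equivariantly to $O$.
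  If $\beta$ has a left inverse, continuous or not, then $W$ is injective.
\end{LEM}
\begin{proof}
  For the first statement use Zorn's lemma, noting that an orbit $P \not\subseteq A$ of least size satisfies $A \cap P = \partial P$.
  For the second, extend $\phi : A \to W$ to an arbitrary function $f : X \to W$ and take $\gamma \circ E(f) \circ \alpha$.
\end{proof}

So all the outputs treated in~\cite{Masulovic} have the gluing property. The next two examples provide new ones, and the third shows how gluing fails.

\begin{EX}\label{ex.chain}
  Assume that the left ideals of $M$ form a chain. This is the case when $M$ is generated by one element, say an eventually periodic time step.
  Then \emph{every} $W$ has the gluing property. To see this, take $f \in H_{A \cap B}$, and put $h(x) = f(x)$ if $Mx$ meets $A \setminus B$ and $h(x) = 0$ otherwise.
  Then $h = f$ on $A$ and $h = 0$ on $B$. If $Mx$ misses $A \setminus B$ then $h = 0$ on $Mx$. If $Mx$ contains some $a \in A \setminus B$, then each
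  $y \in Mx$ satisfies $a \in My$ or $y \in Ma \subseteq A$, so $h = f$ on $Mx$. Hence $h$ is equivariant, and \eqref{eq.rank} follows.

  Such outputs need not have a left inverse. Let $M = \{1, a, 0\}$ with $a^2 = 0$, and let $a$ and $0$ act as zero on $W = \RR$.
  The equivariant map $a \mapsto 1$, $0 \mapsto 0$ does not extend from $\partial M$ to~$M$.
\end{EX}

\begin{EX}\label{ex.copy}
  Let $M$ be the monoid of $n \times n$ matrices with entries in $\{0, 1\}$ and at most one $1$ in each \emph{row}. Its elements copy, erase and permute coordinates.
  Let us show that \emph{every} linear comodule $W$ is injective.

  For $T \subseteq \{1, \ldots, n\}$ let $p_T \in M$ be the diagonal projection onto the coordinates in $T$. Let $O$ be an orbit and $\phi : \partial O \to W$ an equivariant map.
  Among the pairs $(x, T)$ such that $x$ generates $O$ and $p_T x = x$ choose one with $|T|$ least. Then $p_R x \in \partial O$ for $R \subsetneq T$, so we may put
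  $$
    w = \sum_{R \subsetneq T} (-1)^{|T \setminus R| + 1} \phi(p_R x).
  $$
  We claim that $ax \mapsto aw$ is a well-defined extension of $\phi$. Since $p_T x = x$ and $p_T w = w$, it suffices to consider matrices $a = a p_T$.
  Call such a matrix \emph{full} if all its columns indexed by $T$ are nonzero.

  If the column $t \in T$ of $a$ is zero, then $ax = a p_{T \setminus \{t\}} x \in \partial O$. In $aw$ the terms indexed by $R$ and $R \cup \{t\}$ cancel
  for $R \subsetneq T \setminus \{t\}$, which leaves $aw = \phi(ax)$.

  If $a$ is full, then $ka = p_T$ for some $k \in M$, so $ax$ is a generator. Suppose that $ax = a'x$. Then for every $J$ the matrix $p_J a$ is full if and only if
  $p_J a'$ is. The supports of the nonzero columns of $a$ are the minimal sets of rows whose erasure destroys fullness, so $a$ and $a'$ have the same nonzero columns.
  Thus $a' = ag$, where $g$ is a permutation matrix on $T$ padded with zeros. Applying $k$ to $ax = agx$ gives $gx = x$. Since $g p_R = p_{g(R)} g$,
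  the matrix $g$ permutes the terms of $w$, whence $a'w = aw$. Now Lemma~\ref{lem.inj} applies.
\end{EX}

\begin{EX}\label{ex.merge}
  Let $M$ consist of the transposes of these matrices, where $n \ge 2$. Its elements merge (that is, add), erase and permute coordinates.
  The standard output $W = \RR^n$ does \emph{not} have the gluing property. Let $X \subseteq \RR^n$ be the orbit of $x = e_1 + 2e_2$, let $A = M(3e_1)$ and let $B = Me_1 \cup M(2e_2)$.
  The inclusion map and the zero map agree on $A \cap B = \{0\}$. If $h \in \Hom(X, W)$ vanishes on $B$, then erasing shows that the first two coordinates of $h(x)$ are zero,
  and merging them gives $h(3e_1) = 0$. So $h$ is not the inclusion on~$A$.
\end{EX}

\section{Symmetrization}
\label{sec.sym}

In this section we show that gluing, a condition on finite sets, suffices to make a continuous map equivariant at a controlled cost.

A \emph{compact polyhedron} is a finite union of convex polytopes. A map is \emph{piecewise linear} (PL) if its domain is a union of finitely many
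closed convex polyhedral sets on each of which the map is affine. Sums and compositions of PL maps are PL.

\begin{LEM}\label{lem.PL}
  Let $Z \subseteq \RR^n$ be the union of a compact polyhedron and finitely many linear subspaces. Every PL map $e : Z \to \RR$ extends to a PL map on $\RR^n$ with the same supremum norm.
\end{LEM}
\begin{proof}
  Assume that $Z$ is nonempty, and write it as a finite union of polytopes and subspaces. On each of them $e$ is Lipschitz. Let $P$ and $Q$ be two of them.
  If they meet, then by Hoffman's bound~\cite{Hoffman} there is a constant $c$ with $\mathrm{dist}(x, P \cap Q) \le c \cdot \mathrm{dist}(x, Q)$ for all $x \in P$,
  so $e$ is Lipschitz on $P \cup Q$. If they are disjoint then one of them is compact, and the same conclusion holds because they are at a positive distance and $e$ grows at most linearly.
  So $e$ has a Lipschitz constant $L$ with respect to $\|\cdot\|_1$. McShane's extension~\cite{McShane}
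  $$
    x \mapsto \inf_{z \in Z} \big( e(z) + L \|x - z\|_1 \big)
  $$
  is the minimum of finitely many everywhere finite value functions of linear programs with the parameter $x$, so it is PL. If $\sup |e|$ is finite, truncate at $\pm \sup |e|$.
\end{proof}

\begin{DEF}
  The \emph{defect} of a function $f : X \to W$ on a comodule $X$ is
  $$
    \dfc_X(f) = \sup \{ \|f(mx) - m f(x)\| : m \in M, x \in X \}.
  $$
  We say that $f$ is \emph{correct} on a subcoalgebra $A \subseteq X$ if it agrees on $A$ with some element of $\Hom(X, W)$.
\end{DEF}

If $W$ has the gluing property then, by Lemma~\ref{lem.local}(b), $f$ is correct on $A$ as soon as it is correct on every orbit in~$A$.

\begin{THM}\label{thm.sym}
  Let $W$ have the gluing property. There is a constant $C$, depending only on $M$ and $W$, for which the following holds.
  Let $V$ be a linear comodule, let $X$ be either $V$ or a compact subcoalgebra of $V$, and let $A \subseteq X$ be a closed subcoalgebra, possibly empty.
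  For every continuous $f : X \to W$ that is correct on $A$ there is a continuous equivariant $g : X \to W$ such that
  $$
    g|_A = f|_A \quad\text{and}\quad \sup_{x \in X} \|g(x) - f(x)\| \le C \cdot \dfc_X(f).
  $$
  If $f$ is PL, and each of $X$ and $A$ is a compact polyhedron or a linear subspace, then $g$ can be chosen PL.
\end{THM}
\begin{proof}
  Let $\calS$ be a finite set of representatives, up to isomorphism, of the pairs $(S, s)$ where $S$ is a comodule with $|S| \le N$ and $s \in S$.
  The \emph{type} of a point $x \in X$ is the pair
  $$
    \big(\theta_x, W(X, x)\big), \quad\text{where } \theta_x = \{(m, n) \in M^2 : mx = nx\}.
  $$
  By Lemma~\ref{lem.local}(a) it belongs to the finite set $\calT = \{(\theta_s, W(S, s)) : (S, s) \in \calS\}$, which depends only on $M$ and $W$.
  The \emph{height} of a type $(\theta, U)$, and of the points of that type, is $|M/\theta| + \dim U$. Let $X_k$ be the set of points of height at most $k$, so that
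  $X_0 = \varnothing$ and $X_{|M| + d} = X$. Since $M/\theta_x \cong Mx$, it follows from~\eqref{eq.basic} that all the generators of an orbit $O$ have the same height and that the points of
  $\partial O$ have smaller height. In particular, $X_k$ is a subcoalgebra. For $\tau = (\theta, U) \in \calT$ put
  $$
    Z_\tau = \{x \in X : \theta_x \supseteq \theta \text{ and } W(X, x) \subseteq U\}.
  $$
  Each point of $Z_\tau$ either has type $\tau$ or has smaller height than $\tau$. So $X_k$ is the union of the sets $Z_\tau$ over the types of height at most~$k$.

  \bigskip

  Claim~1. $Z_\tau$ is closed. It is a compact polyhedron if $X$ is one, and a finite union of linear subspaces if $X = V$.

  Proof. The condition $\theta_x \supseteq \theta$ defines a linear subspace of $V$. By Lemma~\ref{lem.local}(a) and~\eqref{eq.basic}, the points with $W(X, x) \subseteq U$ form the union of the sets
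  $\{j(s) : j \in \Hom(S, X)\}$ over all $(S, s) \in \calS$ with $W(S, s) \subseteq U$.
  Each of these sets is a linear image of $\Hom(S, X) = \Hom(S, V) \cap X^S$, and $\Hom(S, V)$ is a linear subspace of $V^S$.~$\dashv$

  \bigskip

  Starting from $f_0 = f$ we construct continuous maps $f_k : X \to W$ that agree with $f$ on $A$ and are correct on $X_k$. Assume that $h = f_{k-1}$ has been constructed.

  Let $O \subseteq X$ be an orbit whose generators have height $k$. Consider the restrictions to $O$ of those elements of $\Hom(X, W)$ that agree with $h$ on $\partial O$.
  They form an affine space, which is nonempty because $\partial O \subseteq X_{k-1}$. Let $\psi_O$ be its unique element that minimizes
  $$
    \sum_{y \in O} \|\psi_O(y) - h(y)\|^2 .
  $$
  Define $e : X_k \to W$ by $e(x) = \psi_{Mx}(x) - h(x)$ if $x$ has height $k$, and by $e = 0$ on $X_{k-1}$.
  Then $h + e = \psi_O$ on the whole of each such orbit $O$. Moreover, $e$ vanishes on $A \cap X_k$, because $\psi_O = h|_O$ when $O \subseteq A$.

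  \bigskip

  Claim~2. The map $e$ is continuous, and it is PL in the PL case. Moreover, $\sup \|e\| \le c \cdot \dfc_X(h)$, where $c$ depends only on $M$ and~$W$.

  Proof. Let $\tau = (\theta, U) \in \calT$ have height $k$, put $P = M/\theta$, and let
  $$
    H_\tau = \{[m] \mapsto mw : w \in U\} \subseteq W^P.
  $$
  Let $D_\tau$ be the linear space of those $u \in W^P$ that agree on $\partial P$ with some element of $H_\tau$. For $u \in D_\tau$ let $\pi(u)$ be the element of $H_\tau$ that agrees with $u$ on
  $\partial P$ and is nearest to $u$ in the sense of least squares. The map $\pi$ is linear and fixes $H_\tau$ pointwise. Choose, once and for all, a linear map $L_\tau : W^P \to W$ such that
  $L_\tau(u) = (\pi(u) - u)([1])$ for $u \in D_\tau$. Note that $L_\tau$ vanishes on~$H_\tau$.

  For $x \in Z_\tau$ the formula $u_x([m]) = h(mx)$ defines an element of $W^P$, and we assert that
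  \begin{equation}\label{eq.formula}
    e(x) = L_\tau(u_x) \quad\text{for all } x \in Z_\tau .
  \end{equation}
  If $x$ has type $\tau$ this is the definition of $e$, since the isomorphism $P \cong Mx$ identifies $H_\tau$ with the space of restrictions of elements of $\Hom(X, W)$.
  Otherwise $x \in X_{k-1}$, where $h$ is correct. Then $h(mx) = m h(x)$ for all $m$, and $h(x) \in W(X, x) \subseteq U$. So $u_x \in H_\tau$, and both sides of \eqref{eq.formula} vanish.
  The sets $X_{k-1}$ and $Z_\tau$ form a finite closed cover of $X_k$, so \eqref{eq.formula} and Claim~1 give the first assertion.

  For the estimate, let $x$ have type $\tau$ and let $S \ni x$ be as in Lemma~\ref{lem.local}(a). The defect and the uniform distance to $\Hom(S, W)$ are seminorms on
  the finite-dimensional space $W^S$ with the same kernel. As $\calS$ is finite, there is an $h' \in \Hom(S, W)$ within $c' \cdot \dfc_X(h)$ of $h|_S$, where $c'$ depends only on $M$ and $W$.
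  Now $h'(x) \in W(S, x) = U$, so $u_x$ is within $c' \cdot \dfc_X(h)$ of $H_\tau \subseteq \ker L_\tau$. Since $\calT$ is finite, the estimate follows from~\eqref{eq.formula}.~$\dashv$

  \bigskip

  Extend $e$ by zero to the closed set $X_k \cup A$. Then extend each of its $d$ orthonormal coordinates to $X$ without increasing the supremum norm, using Tietze's theorem or, in the PL case, Lemma~\ref{lem.PL}.
  Call the result $\tilde e$ and put $f_k = h + \tilde e$. This map agrees with $f$ on $A$, and it is correct on every orbit in $X_k$, hence on $X_k$.
  If $b$ is the largest operator norm of an element of $M$ on $W$, then
  \begin{align*}
    \sup \|f_k - f_{k-1}\| &\le c \sqrt d \cdot \dfc_X(f_{k-1}), \\
    \dfc_X(f_k) &\le \big(1 + (1 + b) c \sqrt d\,\big) \cdot \dfc_X(f_{k-1}).
  \end{align*}
  So $g = f_{|M| + d}$ is as required.
\end{proof}

\section{The Dichotomy for Universal Approximation}
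\label{sec.UAT}

A \emph{network} with an activation function $\sigma : \RR \to \RR$ is an alternating composition of affine maps and coordinatewise applications of $\sigma$.
A \emph{ReLU network} has $\sigma(t) = \max(t, 0)$. We rely on two known results.

\begin{THM}\label{thm.known}
  \begin{enumerate}[(a)]
    \item \cite[Theorem 3.1]{Pinkus} If $\sigma$ is continuous and not a polynomial, then networks with one hidden layer approximate every continuous map $\RR^n \to \RR^d$ uniformly on compact sets.
    \item \cite[Theorem 2.1]{Arora} Every PL map $\RR^n \to \RR^d$ is computed exactly by a ReLU network with at most $\lceil \log_2(n+1) \rceil$ hidden layers.
  \end{enumerate}
\end{THM}

For the negative half of the dichotomy we use a very permissive notion of an architecture.

\begin{DEF}
  An \emph{architecture} from $V$ to $W$ is a set $\calA$ of continuous maps $V \to W$ that is, on each compact subset of $V$, a countable union of equicontinuous families.
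\end{DEF}

If $\Phi : \RR^p \times V \to W$ is continuous, then $\{\Phi(w, -) : w \in \RR^p\}$ is an architecture, and a countable union of architectures is an architecture.
So all the networks of all depths and widths, with arbitrary real weights, built from any countable supply of continuous scalar or vector operations, form a single architecture.
The set of all locally Lipschitz maps is another one.

\begin{THM}\label{thm.main}
  Let $M$ be a finite monoid and $W$ a linear comodule. The following are equivalent.
  \begin{enumerate}[(1)]
    \item $W$ has the gluing property.
    \item $W$ glues over every comodule with at most $|M|^2 (\dim W + 1)^{|M|}$ elements.
    \item For every linear comodule $V$, every compact subcoalgebra $K \subseteq V$, every continuous equivariant $\phi : K \to W$ and every $\epsilon > 0$ there is a ReLU network $\ell : V \to W$,
      with at most $\lceil \log_2(\dim V + 1) \rceil$ hidden layers, such that $\ell|_K$ is equivariant and $\|\phi(x) - \ell(x)\| < \epsilon$ for all $x \in K$.
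    \item For every linear comodule $V$ there is an architecture $\calA$ such that, for all $K$, $\phi$ and $\epsilon$ as in (3), some $\ell \in \calA$ is equivariant on $K$ and within $\epsilon$ of $\phi$ on~$K$.
    \item There is a constant $C$ such that every function $f : X \to W$ on a finite comodule $X$ is within uniform distance $C \cdot \dfc_X(f)$ of an equivariant map.
  \end{enumerate}
\end{THM}
\begin{proof}
  The equivalence of (1) and (2) is Lemma~\ref{lem.local}(c), and $(3) \Rightarrow (4)$ is clear. The implication $(1) \Rightarrow (5)$ is Theorem~\ref{thm.sym} for $X \subseteq \RR[X]$ and $A = \varnothing$.

  \medskip

  $(1) \Rightarrow (3)$. Let $\eta > 0$. By Tietze's theorem and Theorem~\ref{thm.known}(a) there is a PL map $f : V \to W$ with $\|f - \phi\| < \eta$ on $K$. With $b$ as in the previous proof, the open set
  $$
    \Omega = \{x \in V : \|f(nmx) - n f(mx)\| < (1 + b)\eta \text{ for all } m, n \in M\}
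  $$
  contains $K$. Choose a finite union $Q$ of closed cubes with $K \subseteq Q \subseteq \Omega$, and put $X = \bigcup_{m \in M} mQ$.
  This is a subcoalgebra and a compact polyhedron, and $\dfc_X(f) \le (1 + b)\eta$. Theorem~\ref{thm.sym} yields an equivariant PL map $X \to W$ that is within
  $(1 + C(1 + b))\eta$ of $\phi$ on $K$. By Lemma~\ref{lem.PL} and Theorem~\ref{thm.known}(b) it is the restriction of a ReLU network of the stated depth. It remains to take $\eta$ small.

  \medskip

  Now assume that (1) fails. We show that (4) and (5) both fail. By~\eqref{eq.rank} there are a finite comodule $S$, subcoalgebras $A, B \subseteq S$ and a map $\xi \in \Hom(S, W)$ vanishing on $A \cap B$ such that the pair
  $(\xi|_A, 0)$ is not of the form $(h|_A, h|_B)$ with $h \in \Hom(S, W)$. So there are linear functionals $\lambda$ on $W^A$ and $\mu$ on $W^B$ such that
  \begin{equation}\label{eq.dual}
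    \lambda(\xi|_A) = 1, \qquad \lambda(h|_A) = \mu(h|_B) \text{ for all } h \in \Hom(S, W).
  \end{equation}
  Thus $S$ transmits a number from $A$ to $B$, and we shall link many copies of $S$ together. Put
  $$
    V = \RR[S] \oplus \big(\RR[S]/\RR[B]\big) \oplus \big(\RR[S]/\RR[A]\big),
  $$
  and for $s, t \in [0, 1]$ define an equivariant map $j_{s,t} : S \to V$ by
  $$
    j_{s,t}(x) = \big(x, \; sx + \RR[B], \; tx + \RR[A]\big).
  $$
  The restriction of $j_{s,t}$ to $A$ depends only on $s$, and its restriction to $B$ only on $t$. Conversely, the point $j_{s,t}(x)$ determines $x$, it determines $s$ if $x \notin B$, and it determines $t$ if $x \notin A$.
  Every compact $\Gamma \subseteq [0, 1]^2$ gives a compact subcoalgebra
  $$
    K_\Gamma = \bigcup_{(s,t) \in \Gamma} j_{s,t}(S).
  $$
  For a $W$-valued function $g$ we write $g_A(s) = \lambda(g \circ j_{s,0}|_A)$ and $g_B(t) = \mu(g \circ j_{0,t}|_B)$ whenever these are defined. By~\eqref{eq.dual},
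  \begin{equation}\label{eq.link}
    g \text{ is equivariant on } K_\Gamma \quad\Longrightarrow\quad g_A(s) = g_B(t) \text{ for all } (s, t) \in \Gamma .
  \end{equation}
  Put $\epsilon_0 = 1/(2\|\lambda\|)$, where $W^A$ carries the supremum norm. If $f_A(1) - f_A(0) = 1$ and $g_A(1) = g_A(0)$, then the uniform distance between $f$ and $g$ on
  $j_{0,0}(A) \cup j_{1,0}(A)$ is at least~$\epsilon_0$.

  \bigskip

  Claim~1. Statement (5) fails.

  Proof. Let $\Gamma$ consist of the pairs $(i/k, i'/k)$ with integers $0 \le i, i' \le k$ and $|i - i'| \le 1$. Define $f$ on the finite comodule $K_\Gamma$ by
  $$
    f(j_{s,t}(x)) = \begin{cases} s \, \xi(x), & x \notin B, \\ t \, \xi(x), & x \in B. \end{cases}
  $$
  This is well defined because $\xi$ vanishes on $A \cap B$. The defect of $f$ is at most $\max \|\xi\| / k$, and $f_A(s) = s$.
  By~\eqref{eq.link}, $g_A$ is constant for every equivariant $g$. So $f$ is at a distance at least $\epsilon_0$ from all equivariant maps, however large $k$ is.~$\dashv$

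  \bigskip

  Claim~2. For every architecture $\calA$ from $V$ to $W$ there are a compact $\Gamma$ and a continuous equivariant $\phi : K_\Gamma \to W$ at a distance at least $\epsilon_0$ from every $g \in \calA$ that is equivariant on~$K_\Gamma$.

  Proof. Write $\calA$ as an increasing union of families $\calA_k$ that are equicontinuous on $K_{[0,1]^2}$. Put $r_0 = 1$ and choose $0 < r_k < r_{k-1}/2$ so that
  $$
    |g_A(s) - g_A(s')| \le 4^{-k} \quad\text{whenever } g \in \calA_k \text{ and } |s - s'| \le r_k .
  $$
  Construct a Cantor set in $[0, 1]$ by removing middle intervals so that stage $k$ consists of $2^k$ intervals of length $r_k$.
  Let $c$ be its staircase function: $c$ is continuous, it is constant on each removed interval, $c(0) = 0$ and $c(1) = 1$. Put
  $$
    \Gamma = \{(s, t) : c(s) = c(t)\}, \qquad \phi(j_{s,t}(x)) = c(s) \, \xi(x).
  $$
  The map $\phi$ is well defined, since either $j_{s,t}(x)$ determines $c(s) = c(t)$ or else $\xi(x) = 0$. It is clearly equivariant. It is continuous because $\Gamma \times S \to K_\Gamma$,
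  being a continuous surjection of compact Hausdorff spaces, is a quotient map. Finally, $\phi_A = c$.

  Let $g \in \calA$ be equivariant on $K_\Gamma$. If $c(s) = c(t)$ then $g_A(s) = g_B(t) = g_A(t)$ by~\eqref{eq.link}. So $g_A$ is constant on the closure of each removed interval, and
  $|g_A(1) - g_A(0)| \le 2^k 4^{-k}$ for all large $k$. Hence $g_A(1) = g_A(0)$.~$\dashv$

  \bigskip

  So (4) fails as well, and the proof is complete.
\end{proof}

The networks in (3) can be made equivariant layer by layer. Applying $E$ to each layer of $\ell$ gives a deep vector neural network with the activation $E(\sigma)$, as in~\cite{Masulovic},
whose layers are coalgebra homomorphisms. On $K$ it computes $E(\ell) \circ \alpha = \beta \circ \ell$, so its output lies in the copy $\beta(W)$ of~$W$.

\begin{EX}
  For locally Lipschitz networks the failure occurs already on a compact polyhedron. In the construction above take the parameters from $[0, 1]^3$ instead of $[0, 1]$, using three copies of each quotient in $V$.
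  Let $\Gamma$ consist of the diagonal and, for all $(r, p, q) \in [0, 1]^3$, of the three pairs
  \begin{gather*}
    \big((\tfrac r3, p, q), (r, p, \tfrac{p+q}2)\big), \qquad \big((\tfrac{r+2}3, p, q), (r, \tfrac{p+q}2, q)\big), \\
    \big((\tfrac{r+1}3, p, q), (\tfrac13, p, q)\big).
  \end{gather*}
  Then $K_\Gamma$ is a compact polyhedron. If $\kappa$ is the usual Cantor function, then $c(r, p, q) = p + (q - p)\kappa(r)$ takes equal values on the two members of each pair, so it defines $\phi$ as before.
  If $g$ is equivariant on $K_\Gamma$, then by induction $g_A(-, p, q)$ is constant on every removed middle third. If $g$ is also Lipschitz then $g_A(-, 0, 1)$ is constant, whereas $\phi_A(-, 0, 1) = \kappa$.
\end{EX}

In~\cite{Masulovic} both $\phi$ and $\ell$ are equivariant on the whole of $V$. The next theorem covers this situation.
It also shows that, as in the Stone--Weierstrass theorem, the only obstructions to approximation are pointwise.

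\begin{THM}\label{thm.global}
  Let $W$ have the gluing property, let $K$ be a compact subcoalgebra of a linear comodule $V$, and let $\phi : K \to W$ be continuous and equivariant.
  Then $\phi$ is a uniform limit on $K$ of ReLU networks that are equivariant on all of $V$ if and only if $\phi(x) \in W(V, x)$ for every $x \in K$.
  In particular, this is so whenever $\phi$ is the restriction of an equivariant map $V \to W$. Again $\lceil \log_2(\dim V + 1) \rceil$ hidden layers suffice.
\end{THM}
\begin{proof}
  The condition is necessary because $W(V, x)$ is closed. Assume that it holds. Any continuous extension of $\phi$ to $V$ is then correct on $K$, so by Theorem~\ref{thm.sym}
  we may assume that $\phi$ is continuous and equivariant on $V$. Let $Q$ be a cube containing $K$ and put $A = \bigcup_{m \in M} mQ$.

  For each $(S, s) \in \calS$ let $V_{S,s}$ be the image of the linear map $\Hom(S, V) \to V : j \mapsto j(s)$, and let $x \mapsto j_x$ be a linear right inverse of this map defined on $V_{S,s}$.
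  Let $K'$ be the union of $A$ and all the sets $j_x(S)$, where $(S, s) \in \calS$ and $x \in A \cap V_{S,s}$. This is a compact subcoalgebra of~$V$.

  Let $x \in A$. By Lemma~\ref{lem.local}(a) there is a pair $(S, s) \in \calS$ such that $x \in V_{S,s}$ and $W(S, s) = W(V, x)$. Since $j_x$ maps $S$ into $K'$ and $s$ to $x$, we get from~\eqref{eq.basic} that
  $$
    W(K', x) \subseteq W(V, x).
  $$
  By Theorem~\ref{thm.main} there is a PL map $f : V \to W$ that is equivariant on $K'$ and within $\epsilon$ of $\phi$ there. By the last inclusion and Lemma~\ref{lem.local}(b), $f$ is correct on $A$ as a map on $V$.
  Theorem~\ref{thm.sym} for $X = V$ yields an equivariant PL map $V \to W$ that equals $f$ on $A \supseteq K$. Now apply Theorem~\ref{thm.known}(b).
\end{proof}

We can also determine the exact reach of the formula $\gamma \circ E(f) \circ \alpha$ on which the UAT of~\cite{Masulovic} rests, once $\gamma$ is no longer required to be linear.

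\begin{THM}\label{thm.inverse}
  The following are equivalent for a linear comodule $(W, \beta)$.
  \begin{enumerate}[(1)]
    \item For every orbit $O$, every equivariant map $\partial O \to W$ extends equivariantly to~$O$.
    \item $\beta$ has a left inverse as a map of sets.
    \item $\beta$ has a PL left inverse $\gamma$.
    \item Every continuous equivariant map into $W$ from a compact subcoalgebra $K$ of a linear comodule $(V, \alpha)$ is a uniform limit on $K$ of ReLU networks that are equivariant on all of~$V$.
  \end{enumerate}
  In this case, for every continuous non-polynomial $\sigma$, the maps in (4) are also uniform limits of the equivariant maps $\gamma \circ E(f) \circ \alpha$, where $f$ is a network with one hidden layer and the activation function~$\sigma$.
\end{THM}
\begin{proof}
  Clearly $(3) \Rightarrow (2)$, and $(2) \Rightarrow (1)$ by Lemma~\ref{lem.inj}. Assume (1), so that $W$ is injective and has the gluing property. Then (4) follows from Theorem~\ref{thm.global}.
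  The counit $E(W) \to W$ is equivariant on the linear subspace $\beta(W)$, hence correct on it by injectivity. Theorem~\ref{thm.sym} with $X = E(W)$ and $A = \beta(W)$ turns it into a PL left inverse, which proves (3).
  For $(4) \Rightarrow (1)$ take $V = \RR[O]$ and $K = \partial O$. The image of $\Hom(O, W)$ in the finite-dimensional space $\Hom(\partial O, W)$ is then a dense linear subspace, so it is the whole space.

  Finally, $\phi = \gamma \circ E(\phi) \circ \alpha$ on $K$ for every equivariant $\phi : K \to W$, and $\gamma$ is Lipschitz. So the last statement follows from Tietze's theorem and Theorem~\ref{thm.known}(a).
\end{proof}

By Example~\ref{ex.copy}, all this applies to every output for the monoid that copies, erases and permutes coordinates.
Our last example shows that even there the one hidden layer of~\cite{Masulovic} is not enough, and that smooth activation functions are not enough at any depth.
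It builds on the familiar fact that a majority operation on $\RR$ cannot be differentiable.

\begin{EX}\label{ex.median}
  Let $M$ be the monoid of Example~\ref{ex.copy} for $n = 3$, let $V = \RR^3$ and let $K = [-1, 1]^3$. Define an equivariant map $\phi : V \to E(\RR)$ by
  $$
    \phi(x)(m) = |\med(mx)|,
  $$
  where $\med$ is the median of the three coordinates. Let $W \subseteq \RR^M$ be the linear span of $\phi(V)$, with the standard norm.

  Let $\ell : V \to W$ be equivariant on $K$, and put $h(x) = \ell(x)(1)$ and $g(s) = h(s, s, s)$. Then $h(mx) = \ell(x)(m)$ for $x \in K$.
  Every $u \in W$ satisfies $u(m) = u(m')$ whenever $\med \circ m = \med \circ m'$. Therefore
  \begin{equation}\label{eq.maj}
    h(s, s, t) = h(s, t, s) = h(t, s, s) = g(s) \quad\text{for all } s, t \in [-1, 1].
  \end{equation}
  If $\ell$ is differentiable, then \eqref{eq.maj} shows that the gradient of $h$ vanishes at $(s, s, s)$ for $|s| < 1$, so $g$ is constant on $[-1, 1]$.

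  Suppose instead that $\ell$ has one hidden layer, so that $h(x) = \sum_i \sigma_i(\langle a_i, x \rangle)$ for some continuous functions $\sigma_i$. Let $\mathbf 1 = (1, 1, 1)$, let $\psi$ be a smooth function with compact support in $(-1, 1)$, and put
  $$
    h_\psi(x) = \int h(x + r\mathbf 1) \, \psi'(r) \, dr .
  $$
  The terms with $\langle a_i, \mathbf 1 \rangle = 0$ contribute nothing, and the others contribute smooth functions. By~\eqref{eq.maj}, $h_\psi$ is constant along each coordinate axis near the origin, so its gradient vanishes at the origin.
  Its derivative there in the direction $\mathbf 1$ is $-\int g \psi''$. As $\psi$ was arbitrary, $g$ is affine on $[-1, 1]$.

  In both cases $g(s)$ differs from $|s|$ by at least $1/2$ for some $s \in \{-1, 0, 1\}$, so $\ell$ is at a distance at least $1/2$ from $\phi$ on $K$.
  On the other hand, by Theorem~\ref{thm.global} equivariant ReLU networks with two hidden layers are universal for this pair $V$, $W$.
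  It follows from the last statement of Theorem~\ref{thm.inverse} that $W$ has a PL left inverse but no linear one.
\end{EX}

We close with two limitations. The necessity of gluing in Theorem~\ref{thm.main} concerns target maps given on compact subcoalgebras. We do not claim that gluing is necessary for
approximating only those maps that extend equivariantly to a whole linear comodule; for these, Theorem~\ref{thm.global} gives sufficiency. Also, our construction bounds the depth of the networks
independently of $M$ and $\epsilon$, but we make no claim about their width.

\begin{thebibliography}{99}
\bibitem{Arora}
  R. Arora, A. Basu, P. Mianjy, A. Mukherjee.
  Understanding deep neural networks with rectified linear units.
  International Conference on Learning Representations, 2018.

\bibitem{BBDL}
  R. Brice\~no, A. Bulatov, V. Dalmau, B. Larose.
  Dismantlability, connectedness, and mixing in relational structures.
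  Journal of Combinatorial Theory, Series B 147 (2021), 37--70.

\bibitem{DechterPearl}
  R. Dechter, J. Pearl.
  Network-based heuristics for constraint-satisfaction problems.
  Artificial Intelligence 34 (1987), 1--38.

\bibitem{DZ}
  E. Dror Farjoun, A. Zabrodsky.
  Homotopy equivalence between diagrams of spaces.
  Journal of Pure and Applied Algebra 41 (1986), 169--182.

\bibitem{CDL}
  B. Gavranovi\'c, P. Lessard, A. Dudzik, T. von Glehn, J. G. M. Ara\'ujo, P. Veli\v ckovi\'c.
  Position: Categorical Deep Learning is an Algebraic Theory of All Architectures.
  Preprint available as arXiv:2402.15332

\bibitem{Hoffman}
  A. J. Hoffman.
  On approximate solutions of systems of linear inequalities.
  Journal of Research of the National Bureau of Standards 49 (1952), 263--265.

\bibitem{KainzMichor}
  G. Kainz, P. W. Michor.
  Natural transformations in differential geometry.
  Czechoslovak Mathematical Journal 37 (1987), 584--607.

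\bibitem{KKM}
  M. Kilp, U. Knauer, A. V. Mikhalev.
  \textit{Monoids, Acts and Categories}.
  Walter de Gruyter, 2000.

\bibitem{LLT}
  B. Larose, C. Loten, C. Tardif.
  A characterisation of first-order constraint satisfaction problems.
  Logical Methods in Computer Science 3(4) (2007).

\bibitem{LawrenceHarris}
  H. Lawrence, M. T. Harris.
  Learning Polynomial Problems with $SL(2,\RR)$ Equivariance.
  Preprint available as arXiv:2312.02146

\bibitem{Maruyama}
  Y. Maruyama.
  Categorical Equivariant Deep Learning: Category-Equivariant Neural Networks and Universal Approximation Theorems.
  Preprint available as arXiv:2511.18417

\bibitem{Masulovic}
  D. Ma\v sulovi\'c.
  Coalgebras for categorical deep learning: Representability and universal approximation.
  Preprint available as arXiv:2603.03227

\bibitem{McShane}
  E. J. McShane.
  Extension of range of functions.
  Bulletin of the American Mathematical Society 40 (1934), 837--842.

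\bibitem{Palais}
  R. S. Palais.
  The classification of $G$-spaces.
  Memoirs of the American Mathematical Society 36 (1960).

\bibitem{Pinkus}
  A. Pinkus.
  Approximation theory of the MLP model in neural networks.
  Acta Numerica 8 (1999), 143--195.

\bibitem{Ravanbakhsh}
  S. Ravanbakhsh.
  Universal Equivariant Multilayer Perceptrons.
  Preprint available as arXiv:2002.02912

\bibitem{Yarotsky}
  D. Yarotsky.
  Universal approximations of invariant maps by neural networks.
  Constructive Approximation 55 (2022), 407--474.
\end{thebibliography}
\end{document}
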